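# Information Time Sets the Cost of Critic-Guided Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning with Verifiable Rewards (RLVR) must carry a terminal reward back across thousands of tokens, often with the help of an imperfect critic. Zeng et al. (2026) proposed that the relevant horizon is accumulated information rather than token count. We prove a sharp form of this thesis for one basic task, sampling from the reward-weighted policy. Suppose that the critic's log-values are accurate to $\varepsilon\le1$ at every prefix, and that one call processes one token and returns the probabilities and critic values of all next tokens. Let responses have at most $T$ tokens and rewards in $[0,1]$ with mean at least $e^{-D}$, where $D\ge1$. Let their accumulated entropy under the target have root mean square at most $H\in[1,T]$. We show that the minimax expected number of calls for total-variation error $\delta\le1/4$ is

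$$
\Theta\Big(T\,\big[\,1+\min\{D,\varepsilon^2H\}\cdot\min\{1,\varepsilon^2/\delta^2\}\,\big]\Big).
$$

The formula includes exact sampling, $\delta=0$. The lower bound holds for all adaptive algorithms in this model, already with two tokens and binary rewards. Token count therefore sets only the price of one rollout, and information sets the number of rollouts. At constant error, $O(1)$ rollouts suffice if and only if $\varepsilon=O(\max\{D^{-1/2},H^{-1/4}\})$.

## 1 Introduction

In RLVR, a language model learns from a reward that arrives only at the end of a long response. The signal is summarized by the reward-weighted policy $\pi^\star(y)\propto\pi(y)R(y)$. For a binary verifier, this is the model conditioned on being correct, and one sample from it gives an unbiased gradient of the log success probability. For an exponentiated score, it is the exact KL-proximal policy update. If the mean reward is $p$, rejection sampling obtains a sample from $1/p$ rollouts. An exact critic reduces this to one rollout. An imperfect critic raises the usual long-horizon difficulty: its errors compound if it is trusted often, and variance grows if it is trusted rarely.

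Zeng et al. (2026) argue that such trade-offs should be measured on a clock that advances with predictive entropy. Their experiments support this view. Their guarantees, however, concern an objective that is itself discounted by that clock. This leaves open whether information is the intrinsic horizon of the original problem. To show that it is, one needs an algorithm whose overhead depends only on information, and a lower bound showing that no algorithm does better.

In this paper, we establish both for sampling from $\pi^\star$ with a uniformly accurate critic. The clock that emerges refines entropy. Each token advances it by the smaller of two quantities: the KL divergence by which the reward changes the next-token distribution, and the target's next-token entropy multiplied by the squared critic error. Our sampler reads this clock from a running importance weight, samples blocks of fixed duration exactly, and trusts the critic only between blocks.

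We determine the resulting cost up to absolute constants. With a critic accurate to a factor $e$, an exact sample costs $O(1+\log(1/p))$ rollouts, however long the responses are. For a constant number of rollouts at constant error, accuracy $H^{-1/4}$ suffices, and it is necessary when $D\ge\sqrt H$. When $H=D=T$, the cost is $\Theta(T+\varepsilon^4T^2)$ at constant error and $\Theta(T+\varepsilon^2T^2)$ for exact sampling. In particular, the quadratic cost of the classical reduction from sampling to approximate counting is unavoidable under left-to-right access.

## 2 Related Works

**Information Time in RLVR.** Wang et al. (2025) observed that high-entropy tokens drive much of policy learning. Zeng et al. (2026) made entropy the time coordinate for discounting, trace decay and clipping, and we take the idea of a time change from them. Entropy has also been used to choose where to branch (Evans et al., 2026) and where to resample (Zhou et al., 2026). Li (2026) identifies the $1/p$ cost of Monte Carlo credit assignment and argues for multiplicatively accurate critics. We quantify what such a critic provides for sampling.

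**Sampling with Approximate Values.** Jerrum et al. (1986) sample one symbol at a time from counts with relative error $O(1/T)$. Sinclair and Jerrum (1989) tolerate much larger errors through a random walk on prefixes, and Hayes and Sinclair (2010) accelerate this walk when the error is $o(1)$. Rohatgi et al. (2025) adapt the walk to language models with imperfect process verifiers. Sequential Monte Carlo for the same task is studied by Zhao et al. (2024), Zhu and Lu (2026), and Golowich et al. (2026), who also give a lower bound for a restricted class of particle filters. For constant $\varepsilon$, the guarantees in this line are at best quadratic in $T$. Some allow average-case errors or weaker access, which we do not treat. To our knowledge, the joint dependence on entropy, reward and accuracy, with a matching lower bound, is new.

**Splitting and Exact Simulation.** Plain importance sampling typically needs a sample size exponential in a KL divergence (Chatterjee and Diaconis, 2018). Cloning and pruning particles according to their weights is a classical remedy (Aldous and Vazirani, 1994; Grassberger, 1997; Liu et al., 1998). With an ideal importance function, multilevel splitting has asymptotic relative variance of order $\log(1/p)$ (Cérou et al., 2019). Lee et al. (2014) combine particles with Bernoulli factories to obtain exact samples. Our sampler uses both ideas, with the factory of Huber (2016). The additional work is to bound its token cost by the information clock.

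## 3 Preliminaries

**Token Generation.** Fix a prompt and a policy $\pi$ over a finite vocabulary. States are the prefixes of positive probability, and $\pi(v|u)$ is the probability of extending $u$ to $v$. A complete response $y$ has between $1$ and $T$ tokens and a reward $R(y)\in[0,1]$. Let $V(s)=\mathbb E_\pi[R\mid s]$ and $p=V(\varnothing)>0$. The target is

$$
\pi^\star(y)=\frac{\pi(y)R(y)}{p},\qquad \pi^\star(a|s)=\frac{\pi(a|s)V(sa)}{V(s)}.
$$

We write $\mathbb E^\star$ for expectation under $\pi^\star$ and $\|X\|_\star=(\mathbb E^\star X^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Critic and Cost.** A critic is *$\varepsilon$-accurate*, for $0<\varepsilon\le1$, if $\hat V=R$ on complete responses and

$$
e^{-\varepsilon}V(s)\le\hat V(s)\le e^{\varepsilon}V(s)\qquad\text{for every prefix }s. \tag{1}
$$

A sampler is given $\hat V(\varnothing)$. A *call* at an incomplete prefix $s$ returns, for every token $a$, the numbers $\pi(a|s)$ and $\hat V(sa)$ and whether $sa$ is complete. The call is allowed if $s$ is empty or its parent has already been called. This models one cached forward step with a vocabulary-sized value head. A scalar critic needs one evaluation per next token to implement a call. Samplers may branch, backtrack and randomize freely, and other computation is not charged.

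**Information Parameters.** At an incomplete prefix with $V(s)>0$, define

$$
\rho(s)=\min\{1,\mathcal H(\pi^\star(\cdot|s))\},\qquad \kappa(s)=\mathrm{KL}\big(\pi^\star(\cdot|s)\,\|\,\pi(\cdot|s)\big),
$$

where $\mathcal H$ is Shannon entropy in nats. Capping the entropy only strengthens the upper bounds, and the cap is inactive in the lower bound. The class $\mathcal C(T,H,D,\varepsilon)$ consists of all instances satisfying (1) with

$$
p\ge e^{-D},\qquad \Big\|\sum_t\rho(s_t)\Big\|_\star\le H.
$$

Consider samplers that know these parameters and whose output law is within total variation $\delta$ of $\pi^\star$ on every instance of the class. We denote by $\mathrm{Cost}(T,H,D,\varepsilon,\delta)$ the infimum of their worst-case expected number of calls.

## 4 Methodology

We first state the cost law. We then construct the information clock and an observable version of it, give an exact sampler that runs on this clock, and trade exactness for speed by bootstrapping. Finally, we describe the instances that force the matching lower bound.

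### 4.1 The Cost Law

**Theorem 4.1.** *Let $T\ge2$, $1\le H\le T$, $D\ge1$, $0<\varepsilon\le1$ and $0\le\delta\le1/4$. Put $I=\min\{D,\varepsilon^2H\}$. Then, up to absolute constant factors,*

$$
\mathrm{Cost}(T,H,D,\varepsilon,\delta)\ \asymp\ T\left(1+I\cdot\min\Big\{1,\frac{\varepsilon^2}{\delta^2}\Big\}\right),
$$

*where the last minimum is $1$ when $\delta=0$. The upper bound holds for every finite vocabulary. The lower bound holds with two tokens and rewards in $\{0,1\}$.*

The upper bound is proved in Appendices A.1–A.3 and the lower bound in Appendix A.4.

### 4.2 Construction of the Information Clock

**A Clipped Proposal.** Following the critic introduces noise even where the reward is indifferent to the next token. Ignoring it loses guidance where the reward does matter. We therefore move the base policy only as far as the critic's accuracy requires. Let $\hat q(a|s)\propto\pi(a|s)\hat V(sa)$ be the guided next-token distribution, and define

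$$
\bar q(a|s)=\operatorname{clip}\big(\pi(a|s),\,e^{-2\varepsilon}\hat q(a|s),\,e^{2\varepsilon}\hat q(a|s)\big),\qquad q(a|s)=\frac{\bar q(a|s)}{\sum_b\bar q(b|s)}.
$$

The *information density* of a prefix and the *information time* of a response are

$$
\nu(s)=\min\{\kappa(s),\varepsilon^2\rho(s)\},\qquad \mathcal I(y)=\sum_t\nu(s_t).
$$

**Lemma 4.2.** *At every incomplete prefix with $V(s)>0$,*

$$
e^{-6\varepsilon}\pi^\star(\cdot|s)\le q(\cdot|s)\le e^{6\varepsilon}\pi^\star(\cdot|s),\qquad \mathrm{KL}\big(\pi^\star(\cdot|s)\,\|\,q(\cdot|s)\big)\le C\nu(s).
$$

**Reading the Clock.** The density $\nu$ depends on the unknown value function. We replace it by a counter based on the observable weight

$$
W(s)=\frac{\pi(s)\hat V(s)}{q(s)}.
$$

The empty prefix is a *tick*. After a tick $u$, the next tick is the first extension $v$ that is complete or satisfies $|\log(W(v)/W(u))|\ge3$. Let $K(y)$ be the number of segments into which the ticks divide $y$. By (1) and Lemma 4.2, one token changes $\log W$ by at most $8$. Consecutive ticks therefore satisfy

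$$
g(u,v):=W(v)/W(u)\le\Gamma:=\lceil e^{11}\rceil. \tag{2}
$$

**Lemma 4.3.** *For every instance satisfying (1),*

$$
\mathbb E^\star[K-1]\le C\,\mathbb E^\star\mathcal I,\qquad \|K\|_\star\le1+C\|\mathcal I\|_\star .
$$

*On $\mathcal C(T,H,D,\varepsilon)$ with $D\ge1$, we also have $\|\mathcal I\|_\star\le5I$.*

Both lemmas are proved in Appendix A.1.

### 4.3 Exact Sampling in Information Time

Fix an incomplete tick $u_0$ and $k\in\{1,2,\dots,\infty\}$. The *frontier* $\mathcal Y$ consists of the ticks reached from $u_0$ after $k$ segments, or earlier if the response ends. For a prefix $u$ between $u_0$ and the frontier, define a measure on $\mathcal Y$ by

$$
\mu_u(y)=\frac{\pi(y|u)\hat V(y)}{\hat V(u)},
$$

with $\mu_u(y)=0$ unless $y$ equals or extends $u$. On the frontier, $\mu_y$ is the unit mass at $y$. By (1) and the definition of $W$,

$$
e^{-2}\le|\mu_u|\le e^{2},\qquad \mu_u=\mathbb E_{v\sim q}\big[g(u,v)\,\mu_v\big]. \tag{3}
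$$

Here $|\cdot|$ is total mass. In the second identity, $u$ is a tick off the frontier and $v$ is the next tick.

**Proposition 4.4.** *For every integer $N\ge1$, one can sample exactly from $\bar\mu=\mu_{u_0}/|\mu_{u_0}|$ with expected number of calls at most*

$$
C\,\mathbb E_{y\sim\bar\mu}\Big[\ell(y)\Big(N+\frac{K(y)^2}{N}\Big)\Big],
$$

*where $\ell(y)$ and $K(y)$ count the tokens and segments from $u_0$ to $y$.*

The sampler branches a population of particles at ticks. As long as the population remains bounded, rejection turns it into an exact sample. When it grows too large, the sampler stops it and passes the unfinished mass to a recursive call with more particles. A Bernoulli factory restores the weight of this mass exactly. The construction and proof are given in Appendix A.2.

### 4.4 Bootstrapping in Information Time

Taking $u_0=\varnothing$ and $k=\infty$ gives $\bar\mu=\pi^\star$. For finite $k$, the *$k$-tick sampler* draws a frontier point using Proposition 4.4 with $N=k$, commits to it, and repeats until the response is complete. The parameter $k$ acts like a trace length: it is the information time between two occasions on which the critic is trusted.

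**Theorem 4.5.** *The following hold on every instance satisfying (1).*

1. *For every integer $N\ge1$, the exact sampler outputs $\pi^\star$ with expected cost at most $CT\big(N+(1+\|\mathcal I\|_\star^2)/N\big)$.*
2. *For every integer $k\ge1$, the $k$-tick sampler has expected cost at most $CkT$, and its output law $\tilde\pi$ satisfies*

$$
\mathrm{KL}(\pi^\star\|\tilde\pi)\le\frac{C\varepsilon^2\,\mathbb E^\star\mathcal I}{k}.
$$

The proof is in Appendix A.3. Part 2 explains the fourth power of $\varepsilon$. A response has $O(\varepsilon^2H)$ interior ticks on average, and committing at one of them costs only $\varepsilon^2$ in KL divergence.

### 4.5 Optimality among All Samplers

The hard instances hide a small preference between two tokens. The critic reveals it gradually over the next $m$ random choices, under noise of size $\varepsilon$ at each choice. A correct sampler must reproduce the preference, so its calls must contain enough statistical information about it.

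Two features need care. The critic must stay uniformly accurate on an exponentially large tree, which makes the observed noise dependent. The sampler may also adapt its calls to that noise. Appendix A.4 shows that the Fisher information about the preference is nevertheless only $O(1/(m\varepsilon)^2)$ per explored choice.

## 5 Information Time vs. Token Time

Theorem 4.1 gives the following costs, each tight up to constants.

| Setting | Error $\delta=1/4$ | Exact sampling |
|---|---|---|
| General | $T(1+\min\{\varepsilon^2D,\varepsilon^4H\})$ | $T(1+\min\{D,\varepsilon^2H\})$ |
| Coarse critic, $\varepsilon=1$ | $T\min\{D,H\}$ | $T\min\{D,H\}$ |
| Dense information, $H=D=T$ | $T+\varepsilon^4T^2$ | $T+\varepsilon^2T^2$ |

**The Effective Horizon.** The classical cost $T^2$ contains two different quantities. One factor is the length of a rollout. The other is an information horizon, which is of order $T$ only when both $H$ and $D$ are at least of that order.

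**Required Critic Accuracy.** At $\delta=1/4$, the cost is $O(T)$ exactly when $\varepsilon=O(\max\{D^{-1/2},H^{-1/4}\})$. Adding predictable tokens does not make this requirement stricter. Adding entropy makes it stricter only until $H$ reaches order $D^2$, after which the rarity of the reward is the binding quantity.

## 6 Conclusion

We determined the minimax cost of sampling from the reward-weighted policy with a uniformly accurate critic. Measured in rollouts, it depends on entropy, mean reward and accuracy, and not on response length. The result gives information time an operational meaning for the undiscounted problem.

The theorem concerns one sampling step rather than a full training run, and its constants are not optimized. Assumption (1) is strong. For binary rewards it identifies dead ends exactly, so the difficulty lies in obtaining the right distribution over correct responses. Extending the law to critics that are accurate only on average remains open.

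## A Mathematical Derivations

### A.1 Proofs for the Information Clock

**Proof of Lemma 4.2.** We suppress $s$. By (1), $\hat q$ is within a factor $e^{2\varepsilon}$ of $\pi^\star$. By construction, $\bar q$ is within this factor of $\hat q$, and its total mass is within this factor of $1$. This proves the ratio bound. Consequently,

$$
\mathrm{KL}(\pi^\star\|q)\le\sum_{a:\,q(a)>0}\frac{(\pi^\star(a)-q(a))^2}{q(a)}\le(1+e^3)^2\,\big\|\sqrt q-\sqrt{\pi^\star}\big\|_2^2 .
$$

We bound the last norm in two ways.

First, the clipping interval contains $\pi^\star(a)$, so $\bar q(a)$ lies between $\pi(a)$ and $\pi^\star(a)$. Hence

$$
\|\sqrt{\bar q}-\sqrt{\pi^\star}\|_2^2\le\|\sqrt\pi-\sqrt{\pi^\star}\|_2^2\le\kappa .
$$

Normalizing $\sqrt{\bar q}$ moves it by its distance to the unit sphere, which is at most its distance to $\sqrt{\pi^\star}$. Thus $\|\sqrt q-\sqrt{\pi^\star}\|_2^2\le4\kappa$.

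Second, $r=q/\pi^\star$ has mean $1$ under $\pi^\star$ and oscillation at most $C\varepsilon$. For independent $a,a'\sim\pi^\star$,

$$
\|\sqrt q-\sqrt{\pi^\star}\|_2^2\le\operatorname{Var}(r)=\tfrac12\mathbb E\big(r(a)-r(a')\big)^2\le C\varepsilon^2\,\mathbb P(a\ne a').
$$

Finally, $\mathbb P(a\ne a')=\sum_a\pi^\star(a)(1-\pi^\star(a))\le\rho$. ∎

**Proof of Lemma 4.3.**

**Step 1: Each interior tick consumes information.** Let $u$ be an incomplete tick, let $v$ be the next tick under $\pi^\star$, and put $X=\log(\pi^\star(v|u)/q(v|u))$. By (1), $X$ differs from $\log g(u,v)$ by at most $2$. Hence $|X|\ge1$ whenever $v$ is incomplete. Since $\mathbb E^\star[e^{-X}\mid u]=1$,

$$
\mathbb E^\star[X\mid u]=\mathbb E^\star[X+e^{-X}-1\mid u]\ge e^{-1}\,\mathbb P^\star(v\text{ is incomplete}\mid u).
$$

By the chain rule and Lemma 4.2, the left side is at most $C$ times the expected sum of $\nu$ over the segment. Summing over subsequent segments gives

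$$
\mathbb E^\star[\text{number of incomplete ticks after }u\mid u]\le C\,\mathbb E^\star[\mathcal I\mid u]. \tag{4}
$$

At the root, this is the first claim.

**Step 2: The second moment.** Write

$$
\tfrac12K(K-1)=\sum_{i\ge0}\mathbf 1\{K>i\}(K-1-i).
$$

The event $\{K>i\}$ is determined by the time of the $i$-th tick. Applying (4) there and summing gives $\mathbb E^\star[K(K-1)]\le C\,\mathbb E^\star[K\mathcal I]$. Cauchy–Schwarz yields the second claim.

**Step 3: Bounding information time.** Clearly $\|\mathcal I\|_\star\le\varepsilon^2H$. Put $A=\sum_t\kappa(s_t)$ and $U=\max_t\log(1/V(s_t))$. Since $R\le1$,

$$
\mathbb E^\star\Big[\sum_{j\ge t}\kappa(s_j)\,\Big|\,s_t\Big]=\mathbb E^\star\Big[\log\frac{R}{V(s_t)}\,\Big|\,s_t\Big]\le\log\frac1{V(s_t)}.
$$

Using $A^2\le2\sum_t\kappa(s_t)\sum_{j\ge t}\kappa(s_j)$, we get $\mathbb E^\star A^2\le2\mathbb E^\star[AU]$, so $\|A\|_\star\le2\|U\|_\star$.

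Under $\pi^\star$, the process $p/V(s_t)$ is a nonnegative supermartingale starting at $1$. The maximal inequality gives $\mathbb P^\star(U\ge D+x)\le e^{-x}$, and hence $\|U\|_\star\le D+\sqrt2$. Therefore $\|\mathcal I\|_\star\le\|A\|_\star\le5D$. ∎

### A.2 Proof of Proposition 4.4

We use the following case of the main theorem of Huber (2016). Let $A>1$ be known, and suppose independent coins have an unknown success probability $z\in[0,1/(2A)]$. There is an algorithm that outputs a coin with success probability exactly $Az$, using at most $19A$ input coins in expectation.

**Step 1: Amplification.** Suppose a trial returns $y$ with probability $\lambda(y)$ and otherwise fails, where $A|\lambda|\le1/2$. Apply Huber's algorithm to the success indicators of independent trials. If it outputs $0$, fail. If it outputs $1$, return the value of the first successful trial, running further trials if necessary.

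Given the indicators, the successful values have law $\lambda/|\lambda|$. The procedure therefore returns $y$ with probability $A\lambda(y)$. The further trials number at most $A|\lambda|\cdot|\lambda|^{-1}=A$ in expectation, and none occur if $|\lambda|=0$. The expected total is at most $20A$.

**Step 2: A stopped population.** Set $\eta=1/1600$, $M_0=\Gamma e^4/\eta$ and $M=\Gamma M_0$.

The procedure $\mathrm{Run}(u,n)$ starts with $n$ particles at a tick $u$ off the frontier. In each generation, every particle at a tick $v$ off the frontier independently draws its next tick $v'$ from $q$. It is replaced by $\lfloor g(v,v')\rfloor$ or $\lceil g(v,v')\rceil$ particles at $v'$, with mean $g(v,v')$. Particles on the frontier remain in place. The run stops when no particle is off the frontier, or when the population exceeds $M_0n$. We call the latter event *overflow*.

Give each final particle mass $1/n$. Let $X^{\rm done}$ and $X^{\rm open}$ be the resulting measures on and off the frontier. By (2), their combined mass is at most $M$.

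Fix $y\in\mathcal Y$, and define sums over the particles of generation $t$:

$$
Y_t=\frac1n\sum_v\mu_v(y),\qquad Z_t=\frac1n\sum_v|\mu_v|.
$$

Both are martingales by (3). The final generation $\tau$ is a bounded stopping time, so

$$
\mu_u(y)=\mathbb E X^{\rm done}(y)+\mathbb E\sum_vX^{\rm open}(v)\,\mu_v(y). \tag{5}
$$

**Step 3: The unfinished mass.** The offspring of one particle contribute at most $\Gamma e^2/n$ to $Z$. A moving particle at $v$ therefore contributes at most $\Gamma e^2\mu_v(y)/n^2$ to the conditional covariance of the increments of $Y$ and $Z$. Different particles move independently, and moving particles with $\mu_v(y)>0$ exist only in generations $t<K(y)$. Hence

$$
\mathbb E[Y_\tau Z_\tau]\le\mu_u(y)\Big(e^2+\frac{\Gamma e^2K(y)}n\Big).
$$

The measure $X^{\rm open}$ vanishes unless there is overflow, in which case $Z_\tau\ge e^{-2}M_0$. Together with (5), this gives

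$$
\mathbb E\sum_vX^{\rm open}(v)\,\mu_v(y)\le\mu_u(y)\min\Big\{1,\ \eta\Big(1+\frac{K(y)}n\Big)\Big\}. \tag{6}
$$

**Step 4: The cost of a run.** The expected number of particles that move from a tick $v$ is at most $n\pi(v|u)\hat V(v)/\hat V(u)$. Each calls a prefix $s$ of the following segment with probability $q(s|v)$. Since the next tick has not yet occurred at $s$, we have $W(s)/W(v)\ge e^{-3}$, that is,

$$
q(s|v)\le e^3\,\pi(s|v)\hat V(s)/\hat V(v).
$$

Using $|\mu_s|\ge e^{-2}$, the expected number of calls at $s$ is at most

$$
e^3n\,\frac{\pi(s|u)\hat V(s)}{\hat V(u)}\le e^5n\,\mu_u\{y:y\text{ extends }s\}.
$$

Summing over $s$, a run has expected cost at most

$$
e^5n\sum_y\mu_u(y)\ell(y). \tag{7}
$$

**Step 5: The recursive sampler.** Put $n_j=20^jN$. The procedure $\mathrm{Draw}(u,j)$ chooses one of the following branches with a fair coin.

- Execute $\mathrm{Run}(u,n_j)$. Return $y$ with probability $X^{\rm done}(y)/M$, and otherwise fail.
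- Amplify the following trial by $A=2M$, as in Step 1. Execute $\mathrm{Run}(u,n_j)$, select $v$ with probability $X^{\rm open}(v)/M$, and return $\mathrm{Draw}(v,j+1)$. The trial fails if no $v$ is selected.

We claim that $\mathrm{Draw}(u,j)$ returns $y$ with probability $\mu_u(y)/(2M)$. Recursive calls start strictly deeper in a finite tree, so we may use induction on the remaining depth. The trial then returns $y$ with probability

$$
\lambda(y)=\frac1{2M^2}\,\mathbb E\sum_vX^{\rm open}(v)\,\mu_v(y).
$$

By (3) and (5), $2M|\lambda|\le e^2/M\le1/2$, so Step 1 applies. Averaging the two branches and using (5) proves the claim.

Repeating $\mathrm{Draw}(u_0,0)$ until it succeeds gives an exact sample from $\bar\mu$. The expected number of repetitions is at most $2Me^2$.

**Step 6: Summing the cost.** For one execution of $\mathrm{Draw}(u_0,0)$, let $b_j(y)$ be the expected sum of $\mu_u(y)$ over all invocations $\mathrm{Draw}(u,j)$. Thus $b_0=\mu_{u_0}$. An invocation performs at most $20M$ trials in expectation. Whether a trial is performed is decided before its randomness is drawn, so Wald's identity and (6) give

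$$
n_{j+1}b_{j+1}(y)\le400\,n_jb_j(y)\min\Big\{1,\ \eta\Big(1+\frac{K(y)}{n_j}\Big)\Big\}.
$$

It follows that $n_jb_j(y)\le b_0(y)n_j^2/N$ for every $j$. Once $n_j\ge K(y)$, the sequence $n_jb_j(y)$ at least halves at each step. The first such $n_j$ is at most $\max\{N,20K(y)\}$, so

$$
\sum_jn_jb_j(y)\le C\,b_0(y)\Big(N+\frac{K(y)^2}{N}\Big).
$$

By (7) and Wald's identity, the expected cost of one execution is at most $C\sum_y\ell(y)\sum_jn_jb_j(y)$. Multiplying by the expected number of repetitions proves the proposition. ∎

### A.3 Proof of the Upper Bounds

**Proof of Theorem 4.5.** Part 1 follows from Proposition 4.4 with $k=\infty$, the bound $\ell\le T$, and Lemma 4.3.

For part 2, a block has at most $k$ segments. Its conditional expected cost is therefore at most $Ck$ times its conditional expected length. Block lengths sum to at most $T$, which proves the cost bound.

For a block starting at $u$, the sampled law is proportional to $\pi^\star(y|u)r(y)$, where $r=\hat V/V$. The KL divergence from the correct block law to this law is

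$$
\log\mathbb E^\star[r\mid u]-\mathbb E^\star[\log r\mid u]\le\mathbb E^\star[r-1-\log r\mid u]\le\varepsilon^2\,\mathbb P^\star(y\text{ is incomplete}\mid u).
$$

Here we used $r=1$ on complete responses and $e^x-1-x\le x^2$ for $|x|\le1$. A response has at most $(K-1)/k$ incomplete block endpoints. The chain rule over blocks and Lemma 4.3 finish the proof. ∎

**Upper bound in Theorem 4.1.** By Lemma 4.3, $\mathbb E^\star\mathcal I\le\|\mathcal I\|_\star\le5I$. If $\delta\le\varepsilon$, use the exact sampler with $N=\lceil1+I\rceil$. If $\delta>\varepsilon$, use the $k$-tick sampler with $k=\lceil C\varepsilon^2I/\delta^2\rceil$ and apply Pinsker's inequality. ∎

### A.4 Proof of the Lower Bound

Fix a sampler with error at most $\delta$ and expected cost at most $Q$ throughout the class.

First, $Q\ge(T-1)/2$. To see this, let $\pi$ be concentrated on a uniformly random string in $\{+,-\}^T$, with $R=\hat V=1$. A sampler that makes at most $T-2$ calls has not seen the last two tokens, and guesses them with probability $1/4$. To be correct with probability $3/4$, it must make at least $T-1$ calls with probability at least $1/2$.

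**Step 1: Parameters.** Put $\alpha=\varepsilon/20$, and let $\mathsf B_\theta$ be the law of $B$ independent signs of mean $\theta$. We use the standard binomial estimate

$$
\mathrm{TV}(\mathsf B_0,\mathsf B_\alpha)\ge\gamma:=\min\{c_0\alpha\sqrt B,\ 3/4\}, \tag{8}
$$

where $c_0\le1$ is absolute. Indeed, the probability of a strict positive majority increases in $\theta$, with derivative at least $c\sqrt B$ for $0\le\theta\le1/(2\sqrt B)$. Chebyshev's inequality gives distance at least $3/4$ once $\alpha\sqrt B\ge6$.

Let $B$ be the least positive integer with $c_0\alpha\sqrt B\ge3\delta$. Then

$$
\gamma\ge3\delta,\qquad \gamma\ge c\alpha\sqrt B,\qquad B\asymp\max\{1,\delta^2/\varepsilon^2\}.
$$

It remains to prove $Q\ge cTI/B$ when $I/B\ge C_1$, for a large constant $C_1$. Set

$$
m=\Big\lfloor\frac{c_1I}{\varepsilon^2(B+1)}\Big\rfloor,\qquad d=(B+1)m.
$$

We first choose $c_1\le1/2$ small and then $C_1$ large. This gives $m\varepsilon^2\asymp I/B$, $m\ge B$, $d\le H/2$ and $\alpha^2d\le c_1D$. It also makes $m\varepsilon^2$ and $D$ larger than any prescribed constant.

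**Step 2: A random critic.** Consider the binary tree of depth $d$ with the uniform base policy. Until Step 4, rewards are allowed to exceed $1$.

At internal nodes, draw independent $\xi_u$ with density $f(t)\propto(1-t^2)^{10}$ on $[-1,1]$, and put $h_u=e^{\alpha\xi_u}$. At leaves put $h_u=1$. Define

$$
x_u=\log h_u-\log\frac{h_{u+}+h_{u-}}2 .
$$

For $1\le i\le B$, let $\sigma_i\in\{\pm1\}$ be token number $im$. For $0\le\theta\le\alpha$ and a node $u$ at depth in $[im,(i+1)m)$, put

$$
\phi_u(\theta)=\frac1m\log(1+\theta\sigma_i).
$$

Put $\phi_u=0$ at depths less than $m$. The critic is

$$
\hat V_\theta(v)=\exp\Big(-\frac D2+\sum_{u\text{ strict ancestor of }v}\big(x_u+\phi_u(\theta)\big)\Big),
$$

and the reward $R_\theta$ is its value at a leaf. Let $V_\theta$ and $\pi_\theta^\star$ be the corresponding value function and target. Backward induction gives $V_0(v)=\hat V_0(v)h_v$. Therefore

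$$
\pi_0^\star(\pm|v)=\frac{h_{v\pm}}{h_{v+}+h_{v-}}\le\frac35,\qquad R_\theta=R_0\prod_{i=1}^B(1+\theta\sigma_i). \tag{9}
$$

**Step 3: Uniform accuracy.** Call $\xi$ *good* if

$$
\big|\mathbb E_0^\star[\sigma_i\mid u]\big|\le m^{-3}
$$

for every $i\le B$ and every node $u$ at depth $(i-1)m$.

This conditional mean is a weighted average of $(h_{v+}-h_{v-})/(h_{v+}+h_{v-})$ over descendants $v$ at depth $im-1$. These ratios are independent, symmetric and bounded by $1$. They are also independent of the weights $\pi_0^\star(v|u)$, which involve only $\xi$ at depths less than $im$. By (9), the squared weights sum to at most $(3/5)^{m-1}$. Hoeffding's inequality and a union bound give

$$
\mathbb P(\xi\text{ is not good})\le2^{d+1}\exp\big(-\tfrac12m^{-6}(5/3)^{m-1}\big)\le4^{-d},
$$

since $d\le2m^2$ and $m$ is large.

Fix a good $\xi$ and a node $v$ at depth $im+j$, with $0\le j<m$.With the convention $\sigma_0=0$,

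$$
\frac{V_\theta(v)}{\hat V_\theta(v)}=h_v\,(1+\theta\sigma_i)^{1-j/m}\;\mathbb E_0^\star\Big[\prod_{l=i+1}^B(1+\theta\sigma_l)\,\Big|\,v\Big].
$$

The first factor of the product, if there is one, lies in $[1-\theta,1+\theta]$. By successive conditioning, each later factor contributes a number in $[1-\theta m^{-3},1+\theta m^{-3}]$. Thus, for all $v$ and all $\theta\in[0,\alpha]$,

$$
\big|\log(V_\theta(v)/\hat V_\theta(v))\big|\le5\alpha. \tag{10}
$$

**Step 4: An instance with binary rewards.** Stop at the first node $z$ that is a leaf or satisfies $\hat V_\theta(z)\ge1/2$. One step multiplies the critic by less than $2$, so $\hat V_\theta(z)\le1$. Append a final token that is $+$ with probability $\hat V_\theta(z)$, and give reward $1$ exactly when it is $+$.

Before each uniform choice, insert $L-1$ deterministic tokens, where $L=\lfloor T/(2d)\rfloor\ge T/(4d)$. The critic is constant along them and equals the reward on complete responses.

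For good $\xi$, this instance belongs to $\mathcal C(T,H,D,\varepsilon)$:

- Its length is at most $dL+1\le T$.
- By (10), stopping changes each value by a factor of at most $e^{5\alpha}$. The critic is therefore $10\alpha$-accurate, and $10\alpha\le\varepsilon$.
- Its mean reward is at least $e^{-D/2-1}\ge e^{-D}$.
- The inserted and final tokens are deterministic under the target. Accumulated entropy is at most $d\log2\le H$.

A call at the uniform choice $u$ reveals $x_u+\phi_u(\theta)$. All other calls return functions of previous observations. Let $S$ be the set of choices called. It is closed under taking ancestors, and each member accounts for $L$ distinct calls. Extend the sampler arbitrarily so that it halts on every sequence of observations. Averaging over $\xi$, we obtain

$$
\mathbb E_\theta|S|\le Q/L+2^d4^{-d}\le Q/L+1. \tag{11}
$$

Let $P_\theta$ be the law of the transcript, including the sampler's random seed.

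**Step 5: The output distinguishes $\theta=0$ from $\theta=\alpha$.** Read the signs $\sigma_1,\dots,\sigma_B$ from the output, filling missing signs with fair coins. Fix a good $\xi$.

Under the unstopped target $\pi_0^\star$, each sign vector has probability between $2^{-B}(1-m^{-3})^B$ and $2^{-B}(1+m^{-3})^B$. By (9), the sign law under $\pi_\theta^\star$ is within total variation $Cm^{-2}$ of $\mathsf B_\theta$.

Siblings have equal critic values. By (10), every next-token distribution of $\pi_\theta^\star$ is thus within $C\alpha$ of uniform. The likelihood ratio $\Lambda=V_\theta(z)/V_\theta(\varnothing)$ at the stopping node satisfies

$$
\mathbb E_\pi\Lambda^2\le(1+C\alpha^2)^d\le e^{D/4}
$$

when $c_1$ is small. An early stop has $\Lambda\ge e^{D/2}/4$. Its probability $\zeta$ under $\pi_\theta^\star$ is therefore at most $4e^{-D/4}$.

The target of the stopped instance reweights the law of $z$ by $\hat V_\theta(z)/V_\theta(z)$. This ratio is $1$ at leaves and $1+O(\alpha)$ elsewhere, so the reweighting changes the law by at most $C\alpha\zeta$ in total variation. Given an early stop, the remaining signs under $\pi_\theta^\star$ have KL divergence at most $C\alpha^2B$ from fair coins. By Pinsker's inequality, replacing them changes the law by at most $C\zeta\alpha\sqrt B$.

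After averaging over $\xi$, the output sign law is within

$$
\delta+C\big(\zeta'\alpha\sqrt B+m^{-2}\big)+4^{-d}\le\delta+\gamma/12
$$

of $\mathsf B_\theta$, where $\zeta'=4e^{-D/4}$ and $C_1$ is large. Using (8), $\gamma\ge3\delta$ and data processing,

$$
\mathrm{TV}(P_0,P_\alpha)\ge\gamma/6\ge c\alpha\sqrt B. \tag{12}
$$

**Step 6: An information identity for adaptive calls.** We adapt the comparison between observed and complete information of Louis (1982). Fix the random seed.

The vector $x$ determines $h$ through

$$
h_u(x)=\mathbb E_\pi\Big[\exp\Big(\sum_{v\text{ on the path from }u}x_v\Big)\Big], \tag{13}
$$

where the path includes $u$ and runs through the unstopped tree. The map $x\mapsto\log h$ is smooth and triangular with unit diagonal. Thus $x$ has density

$$
F(x)=\prod_u\alpha^{-1}f\big(\alpha^{-1}\log h_u(x)\big).
$$

This density is compactly supported and twice continuously differentiable. Its first two derivatives vanish wherever it vanishes.

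For each possible set $S$, let $\Omega_S\subseteq\mathbb R^S$ be the observations on which the sampler calls exactly $S$. These sets do not depend on $\theta$. The transcript has density $F_S(o-\phi_S(\theta))$ on $\Omega_S$, where $F_S$ is the marginal density of $x_S$.

Fix $\theta$ and define the directional derivative $\partial_S=\sum_{v\in S}\phi_v'(\theta)\,\partial/\partial x_v$. In the expectations below, $S$ is the realized set and is held fixed during differentiation. Differentiating the marginal densities gives

$$
\Big\|\frac{d}{d\theta}P_\theta\Big\|_1\le\mathbb E_\theta|\partial_S\log F|\le\big(\mathbb E_\theta(\partial_S\log F)^2\big)^{1/2}. \tag{14}
$$

Every vector of observations leads to exactly one $S$. Hence, for every real $t$,

$$
\sum_S\int_{\Omega_S}F_S\big(o-\phi_S(\theta)-t\phi_S'(\theta)\big)\,do=1.
$$

Differentiating twice at $t=0$ gives $\mathbb E_\theta[\partial_S^2F/F]=0$. Therefore

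$$
\mathbb E_\theta(\partial_S\log F)^2=-\mathbb E_\theta\,\partial_S^2\log F. \tag{15}
$$

**Step 7: Each call carries little information.** For a path starting at $u$, let $\Sigma_u$ be the sum of $\phi_v'(\theta)$ over its nodes in $S$. With $\xi$ and $S$ fixed, differentiating (13) gives

$$
\partial_S\log h_u=\mathbb E_0^\star[\Sigma_u\mid u],\qquad \partial_S^2\log h_u=\operatorname{Var}_0^\star(\Sigma_u\mid u).
$$

We have $|\phi_v'|\le2/m$, and the nodes of $S$ form an initial part of the path. Using $n^2=\sum_{j<n}(2j+1)$ and (9),

$$
\mathbb E_0^\star[\Sigma_u^2\mid u]\le\frac4{m^2}\sum_{v\in S,\ v\succeq u}(2j+1)\Big(\frac35\Big)^j.
$$

Here $v\succeq u$ means that $v$ equals or descends from $u$, and $j$ is their distance.

Put $G_u=|(\log f)'(\xi_u)|+|(\log f)''(\xi_u)|$. Since $G_u\le C(1-\xi_u^2)^{-2}$, the choice of $f$ gives $\mathbb E G_u^2\le C$. By the chain rule,

$$
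|\partial_S^2\log F|\le\frac4{\alpha^2m^2}\sum_{u,v\in S,\ v\succeq u}(2j+1)\Big(\frac35\Big)^jG_u .
$$

Now use $G_u\le(3/2)^j+(2/3)^jG_u^2$. For the first term, sum over the ancestors of each $v$, which gives the convergent series $\sum_j(2j+1)(9/10)^j$. For the second, sum over the at most $2^j$ descendants of each $u$ at distance $j$, which gives $\sum_j(2j+1)(4/5)^j$. Thus

$$
|\partial_S^2\log F|\le\frac C{\alpha^2m^2}\Big(|S|+\sum_{u\in S}G_u^2\Big). \tag{16}
$$

No observation made before the call at $v$ involves $\xi_{v+}$ or $\xi_{v-}$. The event $\{v\in S\}$ is therefore independent of these variables. Every member of $S$ other than the root has its parent in $S$, so

$$
\mathbb E_\theta\sum_{u\in S}G_u^2\le C(1+2\mathbb E_\theta|S|).
$$

Combine this with (14)–(16), average over the seed using Jensen's inequality, and apply (11). Integrating over $\theta\in[0,\alpha]$ yields

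$$
\mathrm{TV}(P_0,P_\alpha)\le\frac Cm\sqrt{2+Q/L}. \tag{17}
$$

**Step 8: Conclusion.** Equations (12) and (17) imply

$$
2+Q/L\ \ge\ c\,m^2\alpha^2B\ \ge\ c\,d\,I/B.
$$

Since $I/B\ge C_1$ is large, the additive $2$ can be absorbed. As $Ld\ge T/4$,

$$
Q\ \ge\ cTI/B\ \asymp\ TI\min\{1,\varepsilon^2/\delta^2\}.
$$

Together with $Q\ge(T-1)/2$, this proves the lower bound in Theorem 4.1. ∎
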